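# Certifying Rare Unsafe Probabilities with Relative Accuracy using the Moment-SOS Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety specifications often concern very small probabilities, about which additive error estimates say little. This paper proves that the Moment-Sum-of-Squares hierarchy for unsafe probabilities is accurate in the relative sense at nearly logarithmic order. For a polynomial diffusion with small nondegenerate noise and regular constraints, an unsafe probability $p$ is certified within any fixed factor $1+\delta$ at order $O(\log(1/p)\log\log(1/p))$. A single polynomial risk contour has this accuracy at every point of the initial set. The order is optimal, already for planar Brownian motion and a square obstacle. For arbitrarily degenerate noise, the same order bounds the worst-case probability at most constraint levels, up to an exponentially small floor.

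## 1 Introduction

A stochastic system is $(1-p)$-safe if its trajectories reach an unsafe set with probability at most $p$. Barrier functions certify such statements [2]. Miller, Tacchi, Henrion and Sznaier [1] showed that optimizing over barrier functions is nonconservative. They approximated this optimization by a convergent hierarchy of Sum-of-Squares (SOS) programs, each of which is a Semidefinite Program (SDP).

Certificates matter most when $p$ is tiny, because direct simulation then needs about $1/p$ samples. Convergence alone does not tell whether the hierarchy helps in this regime. Even an error bound $O(k^{-\alpha})$ at order $k$ gives a constant relative error only at $k\approx p^{-1/\alpha}$.

This paper determines the required order for diffusions with noise variance $\varepsilon$, where $L=\log(1/p)$ is of order $1/\varepsilon$. The programs of [1] are used without modification. The contributions are:

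1. For every polynomial diffusion, the hierarchy is at least as accurate as an exponentially softened version of the unsafe event (Theorem 4.1).
2. With nondegenerate noise, order $O((L/\delta)\log(L/\delta))$ gives relative error $\delta$, simultaneously at all initial points (Theorem 4.2).
3. With degenerate noise, the worst-case probability obeys such a bound at most constraint levels (Theorem 4.3).
4. Order $\Omega(L)$ is necessary for every nondegenerate instance, and $\Omega(L\log L)$ is necessary in the worst case (Theorems 4.6 and 5.1).

Known quantitative results for SOS hierarchies are additive. Polynomial rates for optimal control and exit location appear in [3]. The optimal degree in Putinar's Positivstellensatz, announced in [4], is a power of the inverse positivity margin up to logarithms. That margin is exponentially small here, so we prove a weighted positivity certificate instead. Exponential barrier templates were used in [5], and the difficulty of weak noise for polynomial certificates was observed in [6]. Importance sampling [7] and sharp asymptotics [8] estimate rare probabilities, but do not produce algebraic certificates.

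Apart from [1], the closest works are [9] and [10]. Xue [9] proves completeness of finite-horizon SOS barriers for elliptic diffusions, which is a qualitative statement at fixed noise. Chhatoi and Steidl [10] give a convergent SOS hierarchy for large-deviation exponents of ergodic time averages. The present results bound the order uniformly as the noise vanishes, and recover the probability itself, including its prefactor.

The proofs draw on Krylov's shaking of coefficients [11], polynomial kernel methods [12, 13], the fast decreasing polynomials of Ivanov and Totik [14], and coupling by change of measure [15].

Section 2 collects preliminaries. Section 3 states the problem and bounds the probability of near misses. Section 4 analyzes the SDPs. Section 5 gives examples, including the matching lower bound. Section 6 concludes. Longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

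Write $z=(t,x)\in\mathbb R^m$ with $m=n+1$, and set
$$Q=[-1,1]^m,\qquad Y=[-3,3]^m,\qquad D=4\sqrt m .$$
Thus $|z-y|\le D$ on $Q\times Y$. Closed Euclidean balls are denoted by $\mathbb B(x,r)$.

The constants $C,c>0$ may change from line to line. They depend on the problem data, and on the parameter $A$ when it is present. They never depend on $\varepsilon,h,\lambda,\eta$ or $k$.

### 2.2 Stochastic Processes

For $\varepsilon\in(0,1]$, consider the Stochastic Differential Equation (SDE) and its generator
$$dx=f(t,x)\,dt+\sqrt\varepsilon\,g(t,x)\,dW,\qquad \mathcal L=\partial_t+f\cdot\nabla_x+\tfrac\varepsilon2\operatorname{tr}(gg^T\nabla_x^2).\tag{1}$$

We use the Freidlin–Wentzell theorem in the following form [16, Section 5.6]. If $f,g$ are bounded and Lipschitz and $x_\varepsilon\to x$, then the trajectories from $x_\varepsilon$ obey a large deviation principle in $C([0,T];\mathbb R^n)$. Its good rate function is the action
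$$\mathcal I(\phi)=\inf\Big\{\tfrac12\int_0^T|u|^2dt:\ \dot\phi=f+gu\Big\},$$
restricted to paths with $\phi(0)=x$.

### 2.3 Sum-of-Squares Methods

Let $S=\{\varphi_i\ge0\}$ be described by finitely many polynomials, called its generators. The cone $\Sigma[S]$ consists of the sums $\sigma_0+\sum_i\sigma_i\varphi_i$ with SOS multipliers $\sigma_i$. In $\Sigma[S]_{\le s}$, every term has degree at most $s$.

The description is Archimedean if $C-|x|^2\in\Sigma[S]$ for some $C$. In that case every polynomial positive on $S$ lies in $\Sigma[S]$ [17].

We also use the S-lemma [18]: a quadratic polynomial that is nonnegative on $\{|\xi|\le h\}$ equals $\sigma(\xi)+\nu(h^2-|\xi|^2)$, with $\sigma$ a quadratic SOS and $\nu\ge0$.

## 3 Rare Unsafety Problem

### 3.1 Problem Statement

The state set, unsafe set and initial set are
$$X=\{a_i\ge0\},\qquad X_u=\{b_i\ge0\},\qquad X_0=\{a_i^0\ge0\}\subseteq X.$$
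Put $a=\min_i a_i$ and $b=\min_i b_i$. The **margin** of a trajectory is
$$M=\max_{0\le t\le T}\ \min\Big(b(x_t),\ \min_{s\le t}a(x_s)\Big).$$
We have $M\ge0$ exactly when the trajectory reaches $X_u$ by time $T$ without leaving $X$. The risk map and the worst-case unsafe probability are
$$P(x)=\operatorname{Prob}_x[M\ge0],\qquad p=\sup_{x\in X_0}P(x).$$

### 3.2 Assumptions

- **A1.** The data $f,g,a_i,b_i,a_i^0$ are polynomial. The sets $X,X_u,X_0$ are nonempty and Archimedean. Time and space are scaled so that $[0,T]\times(X\cup X_u)\subset(-1,1)^m$.
- **A2.** On $[-3,3]^n$, $\operatorname{dist}(x,X_0)\le C\max(0,\max_i(-a_i^0(x)))$.
- **A3.** The matrix $gg^T$ is positive definite on $[0,T]\times X$.
- **A4.** The sets $X_0$ and $X_u$ are disjoint subsets of $\{a>0\}$, and each point of $X_0$ can be joined to $X_u$ within $\{a>0\}$. At each point of $X$, there is a direction along which all active $a_i$ have positive derivative. The same holds for $X_u$ and the $b_i$.
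- **A5.** Every noise-free trajectory from $X_0$ has $M<0$.

Assumption A2 holds for the usual descriptions of points, balls and polytopes. The last part of A4 is the Mangasarian–Fromovitz condition, which allows corners. Assumption A5 says that unsafety is rare.

In probabilistic statements, we compose all data coordinatewise with a smooth nondecreasing function that is the identity on $[-5,5]$ and is constant near $\pm\infty$. This makes the data and their derivatives bounded. It changes neither the three sets nor $P$, and it makes $M$ a bounded Lipschitz function of the path. Polynomial identities always refer to the original polynomials.

**Remark 1.** In [1], trajectories stop on touching $\partial X$. Here they stop on leaving $X$. The two conventions agree almost surely under A3–A4, since $X$ then satisfies an exterior cone condition.

### 3.3 Near Misses

**Theorem 3.1.** *Under A1, A3 and A4, there are $A_0>0$ and $\varepsilon_0\in(0,1]$ such that $P\ge e^{-A_0/\varepsilon}$ on $X_0$ for $\varepsilon\le\varepsilon_0$. For every $A\ge1$ there is $\Lambda\ge1$ such that*
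$$\operatorname{Prob}_x[M\ge-r]\le e^{\Lambda r/\varepsilon}P(x)+e^{-A/\varepsilon}\qquad(x\in X_0,\ r\ge0,\ \varepsilon\le\varepsilon_0).$$
*If A5 also holds, then $p\le e^{-c_0/\varepsilon}$ for some $c_0>0$ and all small $\varepsilon$.*

*Proof.* See Appendix A. ∎

## 4 Unsafety Semidefinite Programs

### 4.1 Unsafe-Probability SDP

Let $S_X=[0,T]\times X$ and $S_u=[0,T]\times X_u$, where the time interval has generator $t(T-t)$. A **barrier** is a smooth function $v$ with $\mathcal Lv\le0$ and $v\ge0$ on $S_X$, and $v\ge1$ on $S_u$. By optional stopping, every barrier satisfies
$$v(0,x)\ge P(x),\qquad v(0,x)\ge\mathbb E_x\big[v(t,x_t);\ x_{[0,t]}\subset X\big]\qquad(x\in X,\ t\le T).\tag{2}$$

The order-$k$ program of [1] is
$$\mathcal R_k=\big\{v:\ -\mathcal Lv\in\Sigma[S_X]_{\le2\tilde k},\ \ v\in\Sigma[S_X]_{\le2k},\ \ v-1\in\Sigma[S_u]_{\le2k}\big\},$$
$$d_k=\inf\big\{\gamma:\ v\in\mathcal R_k,\ \ \gamma-v(0,\cdot)\in\Sigma[X_0]_{\le2k}\big\}.$$
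Here $\tilde k$, with $k\le\tilde k\le k+C$, accommodates the degree of $\mathcal Lv$. Members of $\mathcal R_k$ are called risk contours. They are barriers, so $d_k\ge p$.

The first result requires no nondegeneracy of the noise and no regularity of $X$ or $X_u$.

**Theorem 4.1.** *Assume A1–A2 and fix $A\ge1$. There is $C$ such that the following holds for all $\varepsilon\in(0,1]$, $h\in(0,\frac12]$ and $\lambda\ge1/h$. Define*
$$\bar P(x)=(1+h)\,\mathbb E_x\big[\min(1,e^{\lambda(M+h)})\big]+e^{-A/\varepsilon}.$$
*If $k\ge C\lambda\log(1/h)$, then some $v\in\mathcal R_k$ satisfies $v(0,\cdot)\le\bar P$ on $X$. Moreover, $d_k\le\sup_{X_0}\bar P$.*

*Proof.* See Appendices B–D. ∎

To apply the theorem, note that
$$\mathbb E_x\big[\min(1,e^{\lambda(M+h)})\big]=\int_0^\infty\lambda e^{-\lambda r}\operatorname{Prob}_x[M\ge-h-r]\,dr .$$
Suppose that $\operatorname{Prob}_x[M\ge-r]\le e^{\Gamma r}p_1+p_2$ for all $r\ge0$, where $\Gamma\ge1$. Choose $\lambda=\max(2\Gamma,1/h)$. Then $(1-\Gamma/\lambda)^{-1}\le e^{2\Gamma h}$, and therefore
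$$\bar P(x)\le e^{4\Gamma h}p_1+2p_2+e^{-A/\varepsilon}.\tag{3}$$

### 4.2 Relative Accuracy

The following is the main result.

**Theorem 4.2.** *Under A1–A4 there is $C$ with the following property. Let $\varepsilon\le\varepsilon_0$, $e^{-1/\varepsilon}\le\eta\le\frac12$, and*
$$k\ge C\max\Big(\frac1\varepsilon,\frac1\eta\Big)\log\frac1\eta .$$
*Then $p\le d_k\le e^{\eta/\varepsilon}p$, and some $v\in\mathcal R_k$ satisfies*
$$P(x)\le v(0,x)\le e^{\eta/\varepsilon}P(x)\qquad\text{for all }x\in X_0 .$$

*Proof.* Take $A=A_0+3$ in Theorems 3.1 and 4.1. Apply (3) with $\Gamma=\Lambda/\varepsilon$ and $h=\eta/(8\Lambda)$. This gives
$$\bar P(x)\le\big(e^{\eta/(2\varepsilon)}+3e^{-3/\varepsilon}\big)P(x)\le e^{\eta/\varepsilon}P(x),$$
because $3e^{-3/\varepsilon}\le\eta/(2\varepsilon)$. The order $C\lambda\log(1/h)$ is as stated. ∎

Under A5, $L=\log(1/p)$ is comparable to $1/\varepsilon$. The choice $\eta=\varepsilon\log(1+\delta)$ certifies $(1+\delta)p$ at order $O((L/\delta)\log(L/\delta))$. For $\eta\ge\varepsilon$, the weaker bound $p^{1-\eta}$ is certified at order $O(L\log(1/\eta))$. Nothing is assumed about uniqueness or nondegeneracy of the most likely unsafe path.

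### 4.3 Degenerate Noise

Choose $\ell_0>0$ such that $\{a\ge-2\ell_0\}$ and $\{b\ge-2\ell_0\}$ lie in $(-1,1)^n$. For a level $\ell\in[0,\ell_0]$, replace $a_i,b_i$ by $a_i+\ell,b_i+\ell$. Add the redundant generators $1-x_j^2$ to both descriptions. Let $p(\ell)$ and $d_k(\ell)$ be the resulting worst-case probability and SDP value.

**Theorem 4.3.** *Assume only A1–A2, and fix $A\ge1$. There is $C$ with the following property. For every $\varepsilon\in(0,1]$ and $\theta\in(0,\frac12]$, all levels $\ell\in[0,\ell_0]$ outside a set of measure at most $\theta$ satisfy*
$$p(\ell)\le d_k(\ell)\le e^{\eta/\varepsilon}\big(p(\ell)+2e^{-A/\varepsilon}\big)$$
*whenever $0<\eta\le\frac12$ and $k\ge C\theta^{-1}\max(1/\varepsilon,1/\eta)\log(1/(\theta\eta))$.*

*Proof.* We have $p(\ell)=\sup_{X_0}\operatorname{Prob}_x[M\ge-\ell]$. Use this formula to define $p(\ell)$ for all $\ell\ge0$. The function $\Phi(\ell)=\log(p(\ell)+e^{-A/\varepsilon})$ is nondecreasing, with total increase at most $2A/\varepsilon$.

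Put $\Gamma=10A/(\theta\varepsilon)$. Call $\ell$ exceptional if $\Phi(\ell+r)-\Phi(\ell)>\Gamma r$ for some $r>0$. By the Vitali covering lemma, some disjoint subfamily of these intervals $[\ell,\ell+r]$ has fivefold dilates that cover the exceptional levels. These dilates have total length at most $10A/(\varepsilon\Gamma)=\theta$.

The margin of the level-$\ell$ problem is at most $M+\ell$. At a nonexceptional level, (3) therefore applies with $p_1=p(\ell)+e^{-A/\varepsilon}$, $p_2=0$ and $h=\theta\eta/(40A)$. The constant of Theorem 4.1 is uniform in $\ell$, as noted at the end of Appendix D. ∎

The exceptional set may depend on $\varepsilon$. At the prescribed level $\ell=0$, the Freidlin–Wentzell exponent is always approached.

**Corollary 4.4.** *Assume A1–A2. Let $I_r$ be the least action of a path from $X_0$ with $M\ge-r$. For every $0\le I<I_0$, there is $C$ such that $d_k\le e^{-I/\varepsilon}$ for all small $\varepsilon$ and all $k\ge C/\varepsilon$.*

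*Proof.* The paths from $X_0$ with action at most a given bound form a compact set, so $I_r\uparrow I_0$ as $r\downarrow0$. Fix $h$ with $I_{2h}>I$, and take $A=I+1$ and $\lambda=A/(h\varepsilon)$. Then
$$\bar P(x)\le2\operatorname{Prob}_x[M\ge-2h]+3e^{-A/\varepsilon}.$$
The large deviation upper bound finishes the proof. ∎

### 4.4 Risk Contours

The averaged objective $\int v(0,\cdot)\,d\mu_0$ of [1] gives little weight to regions of very small risk. Reweighting it finds a relatively accurate contour without knowledge of $P$. In the next statement all contours are evaluated at $t=0$.

**Corollary 4.5.** *Assume A1–A4 and $\varepsilon\le\varepsilon_0$. Let $\mu_0$ be a probability measure on $X_0$, let $\delta\in(0,1)$, and let $k$ be an order at which Theorem 4.2 gives the factor $1+\delta$. Starting from $v_0=1$, let $v_{j+1}$ minimize $\int v/v_j\,d\mu_0$ over $\mathcal R_k$, within a factor $1+\delta$. Stop at the first $j$ with $\int v_{j+1}/v_j\,d\mu_0\ge1-\delta$. Then $j\le A_0/(\delta\varepsilon)$ and*
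$$\int\Big(1-\frac{P}{v_j}\Big)\,d\mu_0\le3\delta .$$

*Proof.* Before stopping, Jensen's inequality shows that each step lowers $\int\log v_j\,d\mu_0$ by at least $\delta$. This integral starts at $0$ and is at least $-A_0/\varepsilon$. On stopping, comparison with the contour of Theorem 4.2 gives $1-\delta\le(1+\delta)^2\int P/v_j\,d\mu_0$. ∎

### 4.5 Computational Complexity

The largest Gram matrix has size $\binom{n+1+\tilde k}{n+1}$. Under A1–A5, a fixed relative error is therefore reached with matrices of size $O((L\log L)^{n+1})$. This is a bound on SDP size for fixed data, and it does not address numerical conditioning. On no such instance can the order be improved by more than a factor $\log L$.

**Theorem 4.6.** *Under A1–A5 there is $c>0$ such that, for small $\varepsilon$, every polynomial barrier with $v(0,\cdot)\le\sqrt p$ on $X_0$ has degree at least $c/\varepsilon$.*

*Proof.* See Appendix E.1. ∎

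## 5 Examples

### 5.1 Brownian Motion and a Square

Let $dx=\sqrt\varepsilon\,dW$ in $\mathbb R^2$, with
$$T=1,\quad X=[-4,4]^2,\quad X_u=\{|x_1|+|x_2+1|\le1\},\quad X_0=\{x_1^2=1,\ x_2=1\}.$$
The unsafe square is described by four affine inequalities, and each equality by two inequalities. Assumptions A1–A5 hold after rescaling. The most likely unsafe paths from the two initial points meet at the corner $(0,0)$.

**Theorem 5.1.** *There are $c,\eta_0>0$ such that the following holds in this example for $\varepsilon\le\eta\le\eta_0$. Every polynomial barrier with $v(0,\cdot)\le2e^{\eta/\varepsilon}p$ on $X_0$ has degree at least $c\,\varepsilon^{-1}\log(1/\eta)$.*

*Proof.* See Appendix E.2. ∎

Theorem 4.2 is thus optimal throughout the range $\varepsilon\le\eta\le\eta_0$. In particular, for any fixed $\delta>0$, the least order with $d_k\le(1+\delta)p$ in this example is
$$\Theta\big(\log(1/p)\,\log\log(1/p)\big).$$
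The lower bound uses only pointwise inequalities, so it holds for any method of certifying polynomial barriers.

### 5.2 Two-Dimensional Cubic SDE

The first experiment of [1] uses
$$dx_1=x_2\,dt,\qquad dx_2=(-x_1-x_2-\tfrac12x_1^3)\,dt+\sqrt\varepsilon\,dW$$
with $\varepsilon=0.01$. Noise acts on one coordinate only, so A3 fails. Theorems 4.1 and 4.3 and Corollary 4.4 still apply to this family.

## 6 Conclusion

The Moment-SOS hierarchy certifies rare unsafe probabilities of nondegenerate diffusions with fixed relative error at order $O(\log(1/p)\log\log(1/p))$. This order cannot be improved in general. Degenerate diffusions obey the same bound at most constraint levels.

Three questions remain open here: the optimal dependence on $\delta$, whether smooth obstacles remove the $\log\log$ factor, and the extension to discrete-time and jump processes.

## Appendix A: Proof of the Near-Miss Bound

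By A4, each point of $X_0$ starts a smooth path with $M>0$ that stays in $X$. By A3, this path has finite action. The large deviation lower bound and compactness of $X_0$ give $P\ge e^{-A_0/\varepsilon}$. Under A5, the least action of an unsafe path from $X_0$ is positive, which gives $p\le e^{-c_0/\varepsilon}$.

For the near-miss bound, we add a small feedback that turns near misses into hits, and then estimate the cost of that feedback.

### A.1 An Inward Vector Field

The compact sets $\{a=0\}$, $\{b=0\}$ and $X_0$ are disjoint. By A4 and a partition of unity, there is a smooth compactly supported field $V$ that vanishes on $X_0$, along which every active constraint of $X$ and $X_u$ has positive derivative.

By compactness, these derivatives remain bounded below for nearly active constraints and for directions close to $V$. The other constraints stay positive under small displacements. Taylor's formula thus gives $\theta,c,s_0\in(0,1)$ such that, for $\varphi\in\{a,b\}$ and $0<s\le s_0$,
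$$\varphi(x)\ge-cs,\ \ |\zeta|\le\theta\quad\Longrightarrow\quad\varphi\big(x+s(V(x)+\zeta)\big)\ge0.\tag{4}$$

For $r>cs_0$, the theorem follows from $P\ge e^{-A_0/\varepsilon}$ by taking $\Lambda$ large. We may therefore assume $0<r\le cs_0$, and put $s=r/c$.

### A.2 Coupling

Let $x_t$ solve (1) from $x\in X_0$. With the same initial point and Wiener process, let
$$dx'=f(t,x')\,dt+\sqrt\varepsilon\,g(t,x')\,dW-Gs\,\zeta_t1_{t\le\sigma}\,dt,\qquad\zeta_t=\frac{x'_t-x_t}{s}-V(x_t).$$
Here $\sigma$ is the first time that $|\zeta_t|=\theta$ or $a(x_t)\le-2r$, capped at $T$. Note that $\zeta_0=0$. Before $\sigma$, Itô's formula gives
$$d\zeta=-G\zeta\,dt+O(1)\,dt+\sqrt\varepsilon\,O(1)\,dW,$$
with bounds independent of $G$ and $s$.

For $\mu\ge1$, the drift of $H=e^{\mu|\zeta|^2/\varepsilon}$ is at most $(\mu/\varepsilon)H(C\mu-2G|\zeta|^2)$. Take $G=2C\mu/\theta^2$. The drift is then nonpositive when $|\zeta|\ge\theta/2$, and at most $C\mu^2\varepsilon^{-1}e^{\mu\theta^2/(4\varepsilon)}$ otherwise. Hence
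$$\operatorname{Prob}[|\zeta_\sigma|=\theta]\le(1+C\mu^2/\varepsilon)\,e^{-3\mu\theta^2/(4\varepsilon)}\le e^{-A/\varepsilon}$$
for a sufficiently large $\mu$ depending on $A$.

Suppose that $|\zeta_\sigma|<\theta$ and that $x_t$ has margin at least $-r$. Then this margin is attained no later than $\sigma$, and (4) shows that $x'$ is unsafe. Therefore
$$\operatorname{Prob}_x[M\ge-r]\le\operatorname{Prob}[x'\text{ is unsafe}]+e^{-A/\varepsilon}.$$

### A.3 Change of Measure

If $s_0$ is small, then before $\sigma$ the process $x'$ stays where $gg^T$ is uniformly positive definite. The feedback can thus be written as $\sqrt\varepsilon\,g(t,x')\psi_t$ with $|\psi_t|\le Cs/\sqrt\varepsilon$.

Girsanov's theorem gives an equivalent measure $\mathbb Q$ under which $x'$ solves (1). The density $\mathcal D=d\operatorname{Prob}/d\mathbb Q$ satisfies $\mathbb E_{\mathbb Q}\mathcal D^{1/s}\le e^{C/\varepsilon}$. By Hölder's inequality,
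$$\operatorname{Prob}[x'\text{ is unsafe}]\le e^{Cs/\varepsilon}P(x)^{1-s}\le e^{(C+A_0)s/\varepsilon}P(x).$$
This proves Theorem 3.1. ∎

## Appendix B: Weighted Sum-of-Squares Inequalities

Throughout Appendices B–D, assume $0<h\le h_0$ for a small constant $h_0\le\frac14$, and $\lambda\ge1/h$. Put
$$N=\lambda\log(1/h),\qquad B=e^{\lambda h}/h .$$

Let $S_0=\{0\}\times X_0$, with generators $\pm t$ and $a_i^0$. For $S\in\{S_X,S_u,S_0\}$, write $\varphi\preceq_S\varphi'$ if $\varphi'-\varphi\in\Sigma[S]_{\le CN}$. Write $\preceq$ for the same relation on $Q$, with generators $1-z_i^2$. These generators are positive on $S$, so by Putinar's theorem $\preceq$ implies $\preceq_S$.

The relations may be multiplied by SOS polynomials of degree $O(N)$. They may also be integrated over a parameter. Indeed, the integral of a map into a finite-dimensional convex cone lies in that cone, whether or not the cone is closed.

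### B.1 Three Elementary Facts

**(F1)** *If $\deg\varphi\le s$ and $|\varphi|\le1$ on $Q$, then $(2s+2)^m\pm\varphi\in\Sigma[Q]_{\le2s}$.*

This Chebyshev argument is known; see [13]. Expand $\varphi$ in tensor Chebyshev polynomials $\mathsf T_\alpha$. There are at most $(s+1)^m$ coefficients, each at most $2^m$ in modulus. Moreover,
$$1\pm\mathsf T_\alpha=\tfrac12(1\pm\mathsf T_\alpha)^2+\tfrac12\sum_i\big(1-\mathsf T_{\alpha_i}(z_i)^2\big)\prod_{j<i}\mathsf T_{\alpha_j}(z_j)^2,$$
and $1-\mathsf T_{\alpha_i}(z_i)^2$ is $1-z_i^2$ times a square.

**(F2)** *If a univariate $\varphi$ of degree $O(N)$ is nonnegative on $[0,D^2]$, then $\varphi(|z-y|^2)\succeq0$ for every $y\in Y$.*

By the Markov–Lukács theorem, $\varphi(s)=\sigma_0(s)+s(D^2-s)\sigma_1(s)$ with SOS polynomials of degree $O(N)$. The same theorem in each coordinate gives $D^2-|z-y|^2\succeq0$.

**(F3)** *For a fixed polynomial $\varphi$, $(\varphi(z)-\varphi(y))^2\preceq C|z-y|^2$ uniformly in $y\in Y$.*

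Write $\varphi(z)-\varphi(y)=\sum_i(z_i-y_i)\varphi_i(z,y)$. Apply Lagrange's identity, and then (F1) to $\sum_i\varphi_i^2$.

### B.2 The Kernel

Write $(K*\omega)(z)=\int_YK(z-y)\omega(y)\,dy$. Call a positive measurable function $\omega$ **admissible** if
$$\omega(y)\le e^{1+\lambda|y-y'|}\omega(y')\qquad(y,y'\in Y).$$

**Lemma B.1.** *Fix constants $c_1\in(0,1]$ and $s\ge1$, and put $\rho=c_1h$ and $\tau=B^{-s}$. There are polynomials $K,R$, each a square of degree $O(N)$, such that:*

1. *$|z-y|^2K(z-y)\preceq\rho^2(K+R)(z-y)$ for $y\in Y$, and $K(u)\le R(u)$ for $\rho\le|u|\le D$;*
2. *$1-\tau\preceq K*1\preceq1+\tau$;*
3. *$R*\omega\preceq\tau\,K*\omega$ for every admissible $\omega$.*

Item 3 is the essential one. It absorbs the remainder multiplicatively, even when $\omega$ varies by an exponentially large factor.

*Proof.* For $0<r\le D$, let $j$ be the least odd integer with $j\ge3D/r$. Define
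$$\varphi_r(u)=(-1)^{(j-1)/2}\,\frac{\mathsf T_j(|u|/D)}{j|u|/D}.$$
This is a polynomial in $|u|^2$ of degree $O(1/r)$. It satisfies $\varphi_r(0)=1$ and $|\varphi_r(u)|\le\min(1,r/(3|u|))$ for $|u|\le D$.

Let $\lambda'=2D\lambda$ and $J=\lceil C_1\log B\rceil$, with $C_1$ to be chosen. Set
$$q_1=\prod_{r\in\{\rho,2\rho,4\rho,\dots\},\ r\le D}\varphi_r^{\lceil2\lambda'r\rceil},\qquad q=\varphi_\rho^Jq_1,$$
$$Z=\int_{|u|\le1}q^2\,du,\qquad K=q^2/Z,\qquad R=e^{-J}q_1^2/Z.$$
Each of the $O(\log(1/h))$ factors of $q_1$ has degree $O(\lambda)$, and $J/\rho=O(N)$. This gives the degree bound. Using the factor with $r\le|u|\le2r$ shows that
$$|q(u)|\le|q_1(u)|\le\min\big(1,e^{\lambda'(\rho-|u|)}\big)\qquad(|u|\le D).\tag{5}$$
By Markov's inequality, $q\ge\frac12$ for $|u|\le c(\deg q)^{-2}$. Hence $1/Z\le C(\deg q)^{2m}$.

It follows that $\deg q$, $1/Z$ and $e^{\lambda'\rho}$ are all at most $C(JB)^C$, with $C$ independent of $C_1$. Below, $\theta$ denotes any nonnegative quantity bounded by $C(JB)^Ce^{-J}$ with such a $C$. For large $C_1$, all of these quantities are at most $\tau$.

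*Item 1.* For $\rho\le|u|\le D$ we have $(|u|/\rho)^2\varphi_\rho^{2J}\le9^{-J}$, so $|u|^2K\le\rho^2R$. For $|u|\le\rho$ we have $|u|^2K\le\rho^2K$. Now apply (F2).

*Item 2.* Put $\kappa=K*1$. For $z\in Q$, the unit ball about $z$ lies in $Y$ and contributes exactly $1$ to $\kappa(z)$. Outside that ball, $|q(z-y)|\le e^{-J}e^{\lambda'(\rho-1)}$. Thus
$$0\le\kappa-1\le\theta e^{-\lambda'}\quad\text{on }Q.\tag{6}$$
Now apply (F1).

*Item 3.* Put $H=R*\omega$. Admissibility and (5) give $0\le H\le\theta\omega$ on $Q$. For $y,y'\in Y$, define polynomials in $z$ by
$$\psi_y=q(z-y)\sqrt{\omega(y)},\qquad G_{y,y'}=\frac{q(z-y)\,q(z-y')\,H(z)}{\sqrt{\omega(y)\omega(y')}}.$$
By (5), $|q(z-y)|\sqrt{\omega(z)/\omega(y)}\le e^{(1+\lambda'\rho)/2}$. Hence $|G_{y,y'}|\le\theta$ on $Q$. By (F1), $\pm G_{y,y'}\preceq\theta$ after enlarging $\theta$. The identity
$$\theta(\psi^2+\psi'^2)-2\psi\psi'G=\tfrac12(\theta-G)(\psi+\psi')^2+\tfrac12(\theta+G)(\psi-\psi')^2$$
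now yields
$$H\kappa^2=Z^{-2}\iint_{Y\times Y}\psi_y\psi_{y'}G_{y,y'}\,dy\,dy'\ \preceq\ \frac{\theta|Y|}{Z}\,K*\omega .$$

It remains to bound $H(1-\kappa^2)$. Since $\sup_Y\omega\le e^{1+\lambda'}\inf_Y\omega$, (6) gives $|H(1-\kappa^2)|\le\theta\inf_Y\omega$ on $Q$. By (F1) and $\kappa\succeq\frac12$,
$$H(1-\kappa^2)\preceq\theta\inf_Y\omega\preceq2\theta\,K*\omega .$$
Adding the last two displays proves the claim. ∎

## Appendix C: A Robust Barrier

For $S\in\{S_X,S_u,S_0\}$, let $S^h$ be the set of $y\in Y$ at which all generators of $S$ are at least $-h$. For small $h_0$, these sets lie in $Q$. For a constant $\xi=(\alpha,\beta)$, let $\mathcal L^\xi$ be the generator with coefficients $(f+\alpha,g+\beta)$.

**Lemma C.1.** *There is a smooth admissible function $\omega:\mathbb R^m\to(0,1]$ such that:*

1. *its derivatives of order at most two are bounded by $CB^2\omega$;*
2. *$\omega=1$ on $S_u^h$, and $\mathcal L^\xi\omega\le0$ on $S_X^h$ whenever $|\xi|\le h$;*
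3. *given $A$ and $C_2$, there is $C$ such that, for $x\in X$ and $|y-(0,x)|\le C_2h$,*
$$\omega(y)\le\mathbb E_x\big[\min(1,e^{\lambda(M/C+2h)})\big]+e^{-A/\varepsilon}.$$

*Proof.* We let an adversary perturb the problem by an amount $r$, and average the resulting risk over $r$ with exponential weights.

**Construction.** Let $O_r$ and $U_r$ be the open $r$-neighborhoods of $S_X^h$ and $S_u^h$. For $\vartheta=(u,\xi)$ with $|u|,|\xi|\le r$, let $z^\vartheta$ be the time-state diffusion with coefficients $(f,g)(\cdot+u)+\xi$. Define
$$\mathcal T_s^\vartheta\varphi(y)=\mathbb E_y\big[\varphi(z_s^\vartheta);\ z^\vartheta_{[0,s]}\subset O_r\big],$$
$$\Omega_r^0=1_{U_r},\qquad\Omega_r^{j+1}=\max\Big(\Omega_r^j,\ \sup_{\vartheta,\ s\ge0}\mathcal T_s^\vartheta\Omega_r^j\Big),\qquad\Omega_r=\lim_j\Omega_r^j .$$

Solutions depend continuously in probability on $(y,\vartheta)$, and $O_r$ is open. By Fatou's lemma, $\mathcal T_s^\vartheta\varphi(y)$ is lower semicontinuous in $(y,\vartheta,s)$ whenever $\varphi\ge0$ is lower semicontinuous. All the functions above are therefore Borel, and the suprema may be taken over a countable dense set.

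Monotone convergence gives the first inequality below. The second follows by induction on $j$, translating trajectories by $u$:
$$\mathcal T_s^\vartheta\Omega_r\le\Omega_r,\qquad\qquad\Omega_r(y+u)\le\Omega_{r'}(y)\quad\text{if }r'\ge r+|u|.\tag{7}$$
Set
$$r_j=2h+j/\lambda,\qquad\Omega=(1-e^{-1})\sum_{j\ge0}e^{-j}\Omega_{r_j}.$$
Let $\omega$ be the convolution of $\Omega$ on $\mathbb R^m$ with a standard mollifier supported in $\mathbb B(0,h)$.

**Item 1.** Shifting the index $j$ in (7) gives $\Omega(y+u)\le e^{1+\lambda|u|}\Omega(y)$. Since $\Omega=1$ on $U_{2h}$, it is positive everywhere, and $\omega$ is admissible. The derivatives in question are at most $Ch^{-2}\sup_{\mathbb B(y,h)}\Omega\le CB^2\omega(y)$.

**Item 2.** Clearly $\omega=1$ on $S_u^h$. Fix $y\in S_X^h$ and $|\xi|\le h$, and start $z=z^{(0,\xi)}$ at $y$. Let $\mathcal E_s$ be the event that $|z-y|<h$ throughout $[0,s]$.

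For $|u|\le h$, the process $z-u$ has parameter $(u,\xi)$. On $\mathcal E_s$ it stays in $O_{2h}$. Apply (7), then average over $j$ and $u$, to obtain
$$\mathbb E[\omega(z_s);\mathcal E_s]\le\omega(y).$$
The complement of $\mathcal E_s$ has probability $o(s)$. Itô's formula as $s\downarrow0$ gives $\mathcal L^\xi\omega(y)\le0$.

**Item 3.** We claim that, for $r\ge2h$ and $|y'-(0,x)|\le(C_2+1)h$,
$$\Omega_r(y')\le\operatorname{Prob}_x[M\ge-Cr]+e^{-A/\varepsilon}.\tag{8}$$
Since $M$ is bounded, we may assume $r\le1$.

Choose nearly optimal elements of the countable dense set in each step of the recursion. This shows that $\Omega_r(y')$ is, up to an arbitrarily small error, at most the success probability of a strategy that switches $\vartheta$ at finitely many stopping times. Success means starting in $U_r$, or reaching $U_r$ without leaving $O_r$. After the last step, continue with $\vartheta=0$.

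A successful trajectory reaches $\{b\ge-Cr\}$ within time $T+Cr$ while staying in $\{a\ge-Cr\}$. Speed up time by the constant factor $1+Cr/T$. On $[0,T]$, the resulting state satisfies
$$d\tilde x=\big(f(t,\tilde x)+O(r)\big)dt+\sqrt\varepsilon\big(g(t,\tilde x)+O(r)\big)d\tilde W,\qquad|\tilde x_0-x|\le Cr,$$
and its margin is at least $-Cr$ on success.

Let $x_t$ solve (1) from $x$, driven by $\tilde W$, and put $\Delta_t=(\tilde x_t-x_t)/r$. The drift of $\Delta$ is $O(1+|\Delta|)$ and its diffusion coefficient is $\sqrt\varepsilon\,O(1+|\Delta|)$. Hence $\log(1+|\Delta|^2)$ has bounded initial value, bounded drift, and quadratic variation at most $C\varepsilon$.

By the exponential martingale inequality, $\sup_t|\Delta_t|\le C$ outside an event of probability $e^{-A/\varepsilon}$. As $M$ is Lipschitz, (8) follows.

Finally,
$$(1-e^{-1})\sum_{j\ge0}e^{-j}1_{M\ge-Cr_j}\le\min\big(1,e^{\lambda(M/C+2h)}\big).$$
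Summing (8) and mollifying proves item 3. ∎

## Appendix D: Proof of Theorem 4.1

Take $\omega$ from Lemma C.1 and $K,R$ from Lemma B.1. The constant $c_1$ will be small and $s$ large. In statements about a fixed $y$, the kernels are evaluated at $z-y$.

### D.1 Centers Away from a Constraint Set

We first show that
$$K\preceq_SR\qquad\text{for }y\in Y\setminus S^h.\tag{9}$$
Some generator $\varphi$ of $S$ has $\varphi(y)<-h$. With $\Delta=\varphi(z)-\varphi(y)$, we have $\Delta-h\succeq_S0$. Therefore
$$\Delta^2-h^2=(\Delta-h)^2+2h(\Delta-h)\succeq_S0.$$
By (F3) and Lemma B.1(1), for small $c_1$,
$$h^2K\preceq_S\Delta^2K\preceq C\rho^2(K+R)\preceq\tfrac12h^2(K+R).$$
Rearranging gives (9).

### D.2 The Generator Constraint

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ near $Q$ and is supported in the interior of $Y$. Define
$$w(t,x)=\chi(t,x)\,\big(1+h(1-t)\big)\,\omega(t,x),\qquad\hat v=K*w.$$
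Then $0\le w\le(1+4h)\omega$, and $\hat v$ is an SOS polynomial of degree $O(N)$.

For $y\in Y$, put $F_y(\xi)=-\mathcal L^\xi w(y)-h\omega(y)$. This is a quadratic polynomial in $\xi$ whose coefficients are at most $CB^2\omega(y)$ in modulus. Let
$$\xi(z,y)=\big(f(z)-f(y),\ g(z)-g(y)\big).$$
Integration by parts gives the polynomial identity
$$-\mathcal L\hat v=h\,K*\omega+\int_YK(z-y)\,F_y(\xi(z,y))\,dy.\tag{10}$$

If $y\in S_X^h$, then $F_y\ge0$ on $\{|\xi|\le h\}$ by Lemma C.1(2). The S-lemma gives
$$F_y=\sigma+\nu(h^2-|\xi|^2),\qquad0\le\nu h^2\le F_y(0)\le CB^2\omega(y).$$
For small $c_1$, (F3) and Lemma B.1(1) give $|\xi(z,y)|^2K\preceq h^2(K+R)$. Consequently,
$$K\,F_y(\xi(z,y))\succeq_{S_X}-CB^2\omega(y)\,R.\tag{11}$$

If $y\notin S_X^h$, then (F1) gives $F_y(\xi(z,y))\succeq-CB^2\omega(y)$. Multiplying by $K$ and using (9) gives (11) again.

Insert (11) into (10) and apply Lemma B.1(3). For large $s$,
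$$-\mathcal L\hat v\succeq_{S_X}(h-CB^2\tau)\,K*\omega\succeq0.$$

### D.3 The Unsafe Constraint

If $y\in S_u^h$, then $w(y)\ge1$. Otherwise (9) applies. In both cases $w(y)K\succeq_{S_u}K-R$. Integrating, and using Lemma B.1 with the weight $1$, gives
$$\hat v\succeq_{S_u}(1-\tau)\,K*1\succeq(1-\tau)^2.$$
Thus $v=\hat v/(1-\tau)^2$ belongs to $\mathcal R_k$ for all $k\ge CN$.

### D.4 The Objective

Since $\tau\le h$, we have $v\preceq(1+Ch)\,K*\omega$. At $z=(0,x)$ with $x\in X$, split the integral at $|y-z|=\rho$. Lemma B.1 gives
$$(K*\omega)(z)\le(1+\tau)\max_{\mathbb B(z,\rho)}\omega+\tau\,(K*\omega)(z).$$
Splitting at $S_0^h$ and using (9) similarly gives
$$K*\omega\preceq_{S_0}(1+\tau)\max_{S_0^h}\omega+\tau\,K*\omega .$$
In each inequality, move the last term to the left. Setting $t=0$ in the second produces a certificate in $\Sigma[X_0]_{\le CN}$.

By A2, every point of $S_0^h$ lies within $Ch$ of $S_0$. Lemma C.1(3) therefore bounds $v(0,x)$ by
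$$(1+Ch)\Big(\mathbb E_x\big[\min(1,e^{\lambda(M/C+2h)})\big]+e^{-A/\varepsilon}\Big),$$
and bounds $d_k$ by the supremum of this expression over $X_0$. Applying this result with $(h/C',\,C'\lambda,\,A+1)$, for a large constant $C'$, proves Theorem 4.1. ∎

The descriptions of $X$ and $X_u$ entered the constants only through bounds on their degrees and coefficients, through $h_0$, and through the degrees of the certificates for $1-z_i^2$. All of these are uniform over the family in Section 4.3.

## Appendix E: Degree Lower Bounds

### E.1 Proof of Theorem 4.6

Let $v$ be a barrier of degree at most $2k$. We may assume $1\le k\le1/\varepsilon$. Fix $x_0\in X_0$ and a small constant $t_1\le T$ with $\mathbb B(x_0,3t_1)\subset X$.

Let $\mu$ be the maximum of $v(t_1,\cdot)$ on $\mathbb B(x_0,t_1)$. Chebyshev's growth bound along a line from $x_0$ to $X_u$ gives
$$1\le\mu\,(4\sqrt n/t_1)^{2k}.$$
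The Markov inequality for a ball gives $|\nabla_xv(t_1,\cdot)|\le4k^2\mu/t_1$ on $\mathbb B(x_0,t_1)$. Hence $v(t_1,\cdot)\ge\mu/2$ on some ball $\mathbb B(y,t_1\varepsilon^2/16)\subset\mathbb B(x_0,t_1)$.

Let $\mathcal E$ be the event that $x_{t_1}$ lies in this small ball and that the trajectory has not reached the boundary of $\mathbb B(x_0,3t_1)$ by then. By (2), $v(0,x_0)\ge\frac\mu2\operatorname{Prob}[\mathcal E]$.

Put $t_2=t_1+\varepsilon^4$, and replace the drift in (1) by $(y-x)/(t_2-t)$. On $[0,t_1]$ the solution is
$$x_t=x_0+\frac t{t_2}(y-x_0)+\zeta_t,\qquad\zeta_t=(t_2-t)\int_0^t\frac{\sqrt\varepsilon\,g\,dW_s}{t_2-s}.$$
We have $\mathbb E|\zeta_t|^2\le C\varepsilon(t_2-t)$. Integration by parts gives $\sup_t|\zeta_t|\le2\sqrt\varepsilon\sup_t|\int_0^tg\,dW|$. With this drift, $\mathcal E$ therefore has probability at least $\frac12$ for small $\varepsilon$.

Let $\mathbb Q$ be the law on $[0,t_1]$ obtained by using this drift until the boundary of $\mathbb B(x_0,3t_1)$ is reached, and $f$ afterwards. By Girsanov's theorem and A3, its relative entropy with respect to the original law satisfies
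$$\mathcal H\le\frac C\varepsilon\int_0^{t_1}\Big(1+\frac\varepsilon{t_2-t}\Big)dt\le\frac{Ct_1}\varepsilon+C\log\frac1\varepsilon,$$
with $C$ independent of $t_1$.

The entropy inequality gives $\operatorname{Prob}[\mathcal E]\ge\exp(-(\mathcal H+\log2)/\mathbb Q[\mathcal E])$. Thus, for small $\varepsilon$,
$$e^{-c_0/(2\varepsilon)}\ge v(0,x_0)\ge\big(t_1/(4\sqrt n)\big)^{2k}e^{-C't_1/\varepsilon},$$
with $C'$ independent of $t_1$. Choosing $t_1\le c_0/(4C')$ gives $k\ge c/\varepsilon$. ∎

### E.2 Proof of Theorem 5.1

We extract from the barrier a univariate polynomial that decays like $e^{-|s|/(2\varepsilon)}$. Such decay costs a logarithmic factor in degree. This phenomenon goes back to [14], and we prove the version needed here.

Each initial point is at distance $\sqrt2$ from a half-plane containing $X_u$, so $p\le e^{-1/\varepsilon}$. Let $v$ be a barrier as in the theorem, of degree at most $2k$.

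A Brownian bridge with noise level $\varepsilon\le1$ between points of $[-2,2]^2$ stays in $X$ with probability at least $1-4e^{-8/\varepsilon}\ge\frac12$. Thus (2) gives, for both signs,
$$\frac1{4\pi\varepsilon}\int_{[-2,2]^2}v(1,x)\,e^{-|x-(\pm1,1)|^2/(2\varepsilon)}\,dx\le2e^{(\eta-1)/\varepsilon}.\tag{12}$$

Define
$$\psi(s)=\varepsilon^{-2}\int_{[-\varepsilon,\varepsilon]\times[-\varepsilon,0]}v(1,s+y_1,y_2)\,dy.$$
This polynomial has degree at most $2k$ and is nonnegative on $[-1,1]$. The rectangle contains a triangle of area $\varepsilon^2$ inside $X_u$, so $\psi(0)\ge1$.

Let $|s|\le1$, and let $x$ lie in the rectangle shifted by $(s,0)$. Choosing the sign in (12) to be that of $s$, we have
$$\tfrac12|x-(\pm1,1)|^2\le1-|s|/2+4\varepsilon.$$
Put $r=\sqrt\eta$, so that $r\ge\sqrt\varepsilon$. If $\eta_0$ is small, (12) gives
$$\psi(s)\le8\pi e^4\varepsilon^{-1}e^{(\eta-|s|/2)/\varepsilon}\le e^{(2r-|s|/2)/\varepsilon}.$$

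Write $\frac12(\psi(s)+\psi(-s))=\Psi(s^2)$, where $\deg\Psi\le k$. Consider the complement of $[r^2,1]$ in the Riemann sphere. Its Green function with pole at infinity has value $\log\frac{1+r}{1-r}\le3r$ at $0$. Its harmonic measure from $0$ is
$$d\nu(u)=\frac{r\,du}{\pi u\sqrt{(u-r^2)(1-u)}},$$
which satisfies
$$\int\sqrt u\,d\nu\ge\frac r\pi\int_{r^2}^1\frac{du}u=\frac{2r}\pi\log\frac1r .$$

The function $\log|\Psi|$ minus $k$ times the Green function is subharmonic and bounded above on this domain. Therefore
$$0\le\log\Psi(0)\le3kr+\int\log|\Psi|\,d\nu\le3kr+\frac{2r}\varepsilon-\frac r{\pi\varepsilon}\log\frac1r .$$
It follows that
$$k\ge\frac1{3\varepsilon}\Big(\frac1{2\pi}\log\frac1\eta-2\Big),$$
which proves the theorem for small $\eta_0$. ∎
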